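\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sat}{sat}
\newtheorem{mythm}{\bf Theorem}
\newtheorem{myass}{\bf Assumption}
\newtheorem{mylem}{\bf Lemma}
\newtheorem{myrem}{\bf Remark}
\newenvironment{pf}[1]{\par\medskip\noindent{\bf Proof of #1:} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Exact average consensus for a network of perturbed diffusion PDEs: sensor locations and optimal accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

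\begin{abstract}
A connected undirected network of heat equations on $[0,1]$ is considered. Each agent is insulated at $0$ and actuated through its flux at $1$, where an unknown disturbance with known Lipschitz constant $\Pi$ also acts. It has one temperature sensor, at a known point $p_i$. We determine the smallest worst-case asymptotic distance from the average of the initial conditions that any protocol can guarantee without measurement noise. A distributed sliding-mode protocol with continuous inputs attains it, even if the diffusivities $\theta_i$ are different and unknown. This distance is zero if and only if every sensor lies at one of the points $0,\frac12,\frac14,\frac16,\dots$ In particular, collocated sensing never suffices. For known diffusivities, $p_i<1$, and noise of unknown amplitude $\eps\to0$, each agent contributes asymptotically $8\Pi(1-p_i)^3/\big(3\pi^2\theta_i\ln^{3/2}(1/\eps)\big)$ to the pairwise synchronization error. No protocol that is exact without noise does better. Finally, identical agents with known diffusivity are synchronized, with the optimal order of accuracy, from relative measurements at any one non-collocated point.
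\end{abstract}

\begin{IEEEkeywords}
Average consensus, Heat equation, Non-collocated sensing, Sliding-mode control, Measurement noise, Performance limits.
\end{IEEEkeywords}

\section{Introduction}\label{s1}

Average consensus asks more of a network than agreement: the common limit must be the mean of the initial states \cite{olfati}. For integrators that measure their own states, each agent knows its contribution to this mean from the start. An agent governed by a Partial Differential Equation (PDE) and carrying one sensor must infer its contribution from later measurements, which disturbances have already affected.

Synchronization of parabolic agents was studied in \cite{demetriou} without disturbances. Sliding-mode leader tracking with boundary disturbances is treated in \cite{leader}, and disturbances generated by a known signal model in \cite{deutscher}. The recent work \cite{bi} rejects Dirichlet disturbances by using a measurement at the disturbed end. For a single plant, the sliding-mode design \cite{pisano} and the active disturbance rejection designs \cite{feng,humaloja} also use a sensor where the disturbance enters.

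The closest work is that of Pilloni, Pisano, Orlov and Usai \cite{source}, on heat equations with unknown diffusivity and collocated boundary sensing. It gives a linear protocol for average consensus without disturbances, and a twisting protocol for synchronization under disturbances with bounded derivative. In the second case the common profile depends on the disturbances and cannot be predicted \cite[Remark 2]{source}. This leaves the question of whether the average can be preserved while the disturbances are rejected.

The present paper answers this question. Its contribution is threefold.

Firstly, the least worst-case error in the average is found for every placement of the sensors (Theorem~\ref{t1}). It vanishes exactly when each sensor is at the insulated end or at a point $1/(2k)$. Hence the loss of the average in \cite{source} is forced by collocated sensing, and moving each sensor to the midpoint allows it to be removed. Without noise, the diffusivities need not be known (Theorem~\ref{t2}).

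Secondly, the cost of remote sensing is determined for known diffusivities, including the constant (Theorem~\ref{t3}). A sensor at distance $d>0$ from the actuator has infinite relative degree, but an infinite bank of relays still rejects the disturbances exactly. Noise of small amplitude $\eps$ then limits the accuracy as a dead time $d^2/(\pi\theta\ln(1/\eps))$ would. Requiring exactness in the absence of noise costs a factor of two.

Thirdly, for identical agents with known diffusivity, the twisting protocol is made to work from relative measurements at any one non-collocated point (Theorem~\ref{t4}). The relay gains obey the same inequalities as in \cite{source}, and no time derivative is measured.

Several ideas are borrowed. Exactness combined with robustness to noise goes back to Levant \cite{levant98}. Our worst-case errors and the two-signal argument in Theorem~\ref{t3} follow Seeber and Haimovich \cite{seeber}, who showed that exactness costs a factor $\sqrt2$ for differentiators. Recovering boundary data from an interior sensor is the classical sideways heat problem, for which logarithmic error bounds are well known \cite{beck,carasso}. The related open-loop tracking problem is studied in \cite{barcena}. We also use Gevrey mollifiers as in \cite{laroche}, optimal recovery \cite{micchelli} with McShane's extension formula \cite{mcshane}, and a comparison of estimators at successive resolutions in the spirit of Lepskii \cite{lepskii}. To our knowledge, the sensor criterion and the sharp closed-loop accuracy are new.

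The results concern what can be achieved in principle, for instance for the networks of heaters that motivate \cite{source}. The protocols are infinite-dimensional, and their numerical implementation is not studied.

Section~\ref{s2} collects the properties of a single heat process. Average consensus is treated in Section~\ref{s3} and synchronization under noise in Section~\ref{s4}. Section~\ref{s5} concludes, and two longer proofs are given in the Appendix.

\section{Mathematical Preliminaries and Notations}\label{s2}

\subsection{Definitions and properties of a single heat process}

Convolution is denoted by $*$ and the Laplace transform by a tilde. We set $\sign0=[-1,1]$, write $\Sign$ for the componentwise sign, and write $\sat_\alpha$ for the projection onto $[-\alpha,\alpha]$. The noise amplitude is $\eps$, and $\lambda=\ln(1/\eps)$. Positive constants $C,c$ may change from line to line. They never depend on $\eps$, on time or on initial data.

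A \emph{rod} is a mild solution of
\begin{equation}
X_t=X_{\vs\vs},\qquad X_\vs(0,t)=0,\qquad X_\vs(1,t)=w(t),
\end{equation}
with continuous initial profile and continuous flux $w$. It is a \emph{$\Lambda$-rod} if $w$ is $\Lambda$-Lipschitz. Its mean and boundary value are
\[
m(t)=\int_0^1X(\vs,t)\,d\vs,\qquad z(t)=X(1,t),
\]
so that $\dot m=w$. For $t>0$, the even extension of $X$ is smooth in $(\vs,t)$ and analytic in $\vs\in(-1,1)$.

Fix a sensor position $p\in[0,1]$ and put $d=1-p$. The transfer function from $w$ to $X(p,\cdot)$ is
\[
G_p(s)=\frac{\cosh(p\sqrt s)}{\sqrt s\,\sinh\sqrt s}.
\]
Recall that $\re\sqrt s=\sqrt{(|s|+\re s)/2}$. Since $\cosh(p\sqrt s)$ has no zero in $\re s\ge-1$, that half-plane carries the bounds
\begin{equation}\label{cosh}
|\cosh(p\sqrt s)|\ge c\,e^{p\re\sqrt s},\qquad |1/G_p(s)|\le C|s|\,e^{d\re\sqrt s}.
\end{equation}

Introduce the kernels
\[
K(t)=2\sum_{k\ge1}e^{-k^2\pi^2t},\qquad J(t)=2\sum_{k\ge0}e^{-(k+1/2)^2\pi^2t}.
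\]
Both are positive and decreasing, decay exponentially, and are at most $Ct^{-1/2}$. For a zero initial profile, $z=m+K*w$. Conversely, a locally Lipschitz boundary value $z$ with $z(0)=0$ is produced from rest by the continuous flux $w=J*\dot z$, because $s\tilde J=1/G_1$.

\begin{mylem}\label{l1}
(i) If $\zeta(0)=0$, $|\zeta|\le\alpha$ and $\zeta$ is $\beta$-Lipschitz, then
$|J*\dot\zeta|+|K*\dot\zeta|\le C\sqrt{\alpha\beta}$.

(ii) For every rod, every $r\in\rea$ and $t\ge T\ge0$,
\[
\|X(\cdot,t)-r\|_\infty\le\sup_{[T,t]}|z-r|+2e^{-(t-T)}\|X(\cdot,T)-r\|_\infty .
\]
\end{mylem}

\begin{pf}{Lemma \ref{l1}}
Split the convolution at lag $\delta$ and integrate the remote part by parts. This gives $|J*\dot\zeta|\le\beta\int_0^\delta J+2\alpha J(\delta)$, and likewise for $K$. The choice $\delta=\alpha/\beta$ proves (i). Part (ii) is the maximum principle with the barrier $e^{-(t-T)}\cos\vs/\cos1$.
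\end{pf}

The motions that the sensor cannot see are described next. For $p>0$ let
\[
\cF_p=\Big\{\nu=\frac{(2k+1)\pi}{2p}:\ k=0,1,\dots,\ \ \sin\nu\ne0\Big\},
\]
and let $\cF_0=\emptyset$. Any finite sum $m(t)=\sum_{\nu\in\cF_p}\gamma_\nu e^{-\nu^2t}$ is the mean of the rod
\begin{equation}\label{Z}
Z(\vs,t)=\sum_\nu\gamma_\nu\frac{\nu}{\sin\nu}\,e^{-\nu^2t}\cos(\nu\vs),\qquad Z(p,t)\equiv0 .
\end{equation}
Taking the supremum over these finite sums, define
\begin{equation}\label{B}
B(p)=\sup\big\{|m(0)|:\ |\ddot m(t)|\le1\ \text{for all }t\ge0\big\}.
\end{equation}
The set $\cF_p$ is empty precisely when $p$ belongs to
\begin{equation}
\cP=\{0\}\cup\{1/(2k):\ k=1,2,\dots\}.
\end{equation}
Otherwise it contains $\pi/(2p)$. Therefore
\begin{equation}\label{Bpos}
B(p)=0\ \ \text{for }p\in\cP,\qquad B(p)\ge(2p/\pi)^4\ \ \text{for }p\notin\cP .
\end{equation}

\begin{mylem}\label{l2}
The number $B(p)$ is finite. There are $T_0$ and $C$, depending only on $p$, such that every $\Lambda$-rod with $X(p,\cdot)=0$ on $[0,T_0+1]$ satisfies
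\[
|m(0)|\le\Lambda B(p),\qquad |w(0)|\le C\Lambda .
\]
If $p\in\cP$, then $m(0)=w(0)=0$.
\end{mylem}

\begin{pf}{Lemma \ref{l2}}
If $p=0$, all $\vs$-derivatives of $X$ vanish at $\vs=0$, so $X=0$ on the time interval considered. Let $p>0$. On $[0,p]$, expand $X$ in the Neumann--Dirichlet eigenfunctions $\cos((2k+1)\pi\vs/(2p))$. By analyticity the expansion holds on $[0,1]$ for $0<t\le T_0+1$. Thus $m(t)=\sum_{\nu\in\cF_p}\gamma_\nu e^{-\nu^2t}$ there, with bounded coefficients. This settles the case $p\in\cP$.

Put $q=\pi^2/(4p^2)$. We use a classical consequence of the biorthogonal estimates in \cite{fattorini}: every finite sum $v(t)=\sum_{k\ge1}v_ke^{-qk^2t}$ satisfies $|v_k|\le Ce^{qk^2}\sup_{[0,1]}|v|$, with $C$ depending only on $q$. Hence
\begin{equation}\label{muntz}
|v(t)|\le Ce^{-qt}\sup_{[0,1]}|v|,\qquad t\ge2 .
\end{equation}
Choose $T_0\ge2$ with $Ce^{-qT_0}\le1$. If a finite sum $m$ has $|\ddot m|\le\Lambda$ on $[0,T_0]$, the same bound then holds for all $t\ge0$, and so $|m(0)|\le\Lambda B(p)$. The identities $m(0)=\int_0^\infty t\,\ddot m\,dt$ and $\dot m(0)=-\int_0^\infty\ddot m\,dt$, together with \eqref{muntz}, give $B(p)<\infty$ and $|\dot m(0)|\le C\Lambda$.

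For an infinite sum, apply these bounds to the partial sums of $m(\cdot+\delta)$, which converge uniformly with all derivatives. Then let $\delta\downarrow0$.
\end{pf}

\subsection{Estimators based on one noisy sensor}

In this subsection $X$ is an unknown $\Lambda$-rod and $y=X(p,\cdot)+n$, where $n$ is measurable and $|n|\le\eps$. Neither of the two estimators below uses $\eps$.

\begin{mylem}\label{l3}
Let $T_1=T_0+2$. There is a functional $\hat m^0$ of $y|_{[0,T_1]}$ such that $|\hat m^0-m(0)|\le\Omega(\eps)<\infty$ for all $\Lambda$-rods and all $\eps\ge0$. Here $\Omega(0)=\Lambda B(p)$ and, as $\eps\to0$,
\[
\Omega(\eps)=\Lambda B(p)+O(\lambda^{-4/5}),\qquad \Omega(\eps)=O(\lambda^{-8/5})\ \ \text{if }p\in\cP .
\]
\end{mylem}

\begin{pf}{Lemma \ref{l3}}
Let $\Gamma(\eps)$ be the supremum of $|m(0)|$ over the $\Lambda$-rods with $|X(p,\cdot)|\le\eps$ on $[0,T_1]$. It is nondecreasing, and $\Gamma(0)=\Lambda B(p)$ by \eqref{Z} and Lemma~\ref{l2}. To bound $\Gamma(\eps)$, take such a rod and $\delta\in(0,1]$.

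Let $\varphi$ be the infinite convolution of the uniform densities on $[0,c\delta k^{-6/5}]$, $k\ge1$, where $c\sum k^{-6/5}=1$. It is a probability density on $[0,\delta]$ with mean $\delta/2$. For $|\re s|\le1$, a factor of length $l$ has a transform of modulus at most $e^{l}\min\{1,2/(l|s|)\}$. Counting the factors with $l|s|\ge2e$ yields
\[
|\tilde\varphi(s)|\le C\exp\big(-c(\delta|s|)^{5/6}\big).
\]
Let $\kappa(\vs,\cdot)$ have the two-sided transform $\tilde\varphi(-s)\cosh(\vs\sqrt s)/\cosh(p\sqrt s)$. Use \eqref{cosh}, the inequality $\sqrt x-\frac c2(\delta x)^{5/6}\le C\delta^{-5/4}$, and inversion along $\re s=\pm1$. It follows that $\kappa$ and its derivatives up to order two are bounded by $Me^{-|t|}$, where $M=\exp(C_1\delta^{-5/4})$.

Define
\[
X^\delta(\vs,t)=\int_0^\delta\varphi(\sigma)X(\vs,t+\sigma)\,d\sigma,\qquad
Y(\vs,t)=\int_0^{T_1}\kappa(\vs,t-\sigma)X(p,\sigma)\,d\sigma .
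\]
Then $X^\delta$ is a $\Lambda$-rod, and $Y$ is a rod with $|Y|,|Y_\vs|,|Y_{\vs t}|\le2\eps M$. They agree at $\vs=p$ on $[0,T_0+1]$. So Lemma~\ref{l2} applies to $X^\delta-Y$, with $\Lambda+2\eps M$ in place of $\Lambda$. By Taylor's formula, the mean and flux of $X^\delta$ satisfy
\[
m(0)=m^\delta(0)-\tfrac\delta2\,w^\delta(0)+O(\Lambda\delta^2).
\]
Consequently $\Gamma(\eps)\le\Lambda B(p)+C\Lambda\delta+C\eps M$. If $p\in\cP$, the term $C\Lambda\delta$ improves to $C\Lambda\delta^2$. In particular $\Gamma$ is finite. For small $\eps$ take $\delta=(2C_1/\lambda)^{4/5}$, so that $\eps M=\sqrt\eps$. The function $\Omega=2\Gamma-\Lambda B(p)$ then has the stated asymptotics.

Now let $y$ be given. For each $\Lambda$-rod $X'$, with mean $m'$, put $\eps'=\sup_{[0,T_1]}|y-X'(p,\cdot)|$, and set
\begin{equation}\label{mhat}
\hat m^0=\inf_{X'}\big\{m'(0)+\Omega(\eps')\big\}.
\end{equation}
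Taking for $X'$ the true rod $X$ gives $\hat m^0\le m(0)+\Omega(\eps)$. For any $X'$, the function $(X-X')/2$ is a $\Lambda$-rod, whence
\[
|m(0)-m'(0)|\le2\Gamma(\max\{\eps,\eps'\})\le\Omega(\eps)+\Omega(\eps').
\]
This gives $\hat m^0\ge m(0)-\Omega(\eps)$.
\end{pf}

The second estimator works in real time. Its accuracy is measured by the worst-case ultimate bound
\begin{equation}\label{ub}
\langle e\rangle_\eps=\sup_{\rho>0}\ \limsup_{t\to\infty}\ \sup|e(t)| .
\end{equation}
The inner supremum runs over all noises with $|n|\le\eps$ and all $\Lambda$-rods with $\|X(\cdot,0)\|_\infty\le\rho$ and $|w(0)|\le\rho$.

Let $x$ be one of the signals $w,m,z$. Its response to a unit flux step is, respectively,
\begin{equation}\label{R}
R(t)=1,\qquad R(t)=t,\qquad R(t)=\int_0^t(1+K).
\end{equation}
In the last case $R(t)\sim2\sqrt{t/\pi}$ as $t\to0$. The observer is the bank of relays
\begin{equation}\label{obs}
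\hat x=h_0*y+\sum_{k\ge1}\xi_k,\qquad
\dot\xi_k\in-\beta_k\sign\big(\xi_k-\sat_{\alpha_k}((h_k-h_{k-1})*y)\big),\quad\xi_k(0)=0 .
\end{equation}
Each inclusion has a solution, which is unique by monotonicity. This solution is $\beta_k$-Lipschitz and bounded by $\alpha_k$. By the Arzel\`a--Ascoli theorem and uniqueness, it depends continuously on $y$ under locally uniform convergence. The same is true of $\hat x$ when $\sum\alpha_k<\infty$.

\begin{mylem}\label{l4}
Let $p<1$ and $\tau(\eps)=d^2/(\pi\lambda)$. There are causal, exponentially decaying kernels $h_k\in C^1(\rea)$ and constants $\alpha_k,\beta_k$, with $\sum\alpha_k<\infty$, such that $\langle x-\hat x\rangle_0=0$ and, as $\eps\to0$,
\begin{equation}\label{obsbound}
\langle x-\hat x\rangle_\eps\le(2+o(1))\Lambda\int_0^{\tau(\eps)}\!R,\qquad
\inf_k\,\langle x-h_k*y\rangle_\eps\le(1+o(1))\Lambda\int_0^{\tau(\eps)}\!R .
\end{equation}
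For $x=z$, also $\sum\sqrt{\alpha_k\beta_k}<\infty$. For $p=1$ the same statements hold with $d$ replaced by $1$.
\end{mylem}

\begin{pf}{Lemma \ref{l4}} See the Appendix.\end{pf}

\subsection{Graph definitions and properties}

The $N\ge2$ agents communicate over a static connected undirected graph with Laplacian $\cL$. This matrix is symmetric, annihilates $1_N=[1,\dots,1]^T$, and is positive definite on $1_N^\perp$ \cite{olfati}. The orthogonal projection onto $1_N^\perp$ is denoted by $\cL_C$, so that $\cL\cL_C=\cL$.

\section{Average consensus for perturbed networked heat processes}\label{s3}

Agent $i$ has diffusivity $\theta_i>0$ and a sensor at a known point $p_i\in[0,1]$. It obeys
\begin{equation}\label{plant}
\begin{gathered}
Q_{i,t}=\theta_iQ_{i,\vs\vs},\qquad Q_{i,\vs}(0,t)=0,\qquad Q_{i,\vs}(1,t)=u_i(t)+\psi_i(t),\\
y_i(t)=Q_i(p_i,t)+n_i(t).
\end{gathered}
\end{equation}

\begin{myass}\label{a1}
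The initial profiles are continuous. Each disturbance $\psi_i$ is Lipschitz with a known constant $\Pi>0$, and may be unbounded. Each $n_i$ is measurable and $|n_i|\le\eps$.
\end{myass}

The goal is to steer every profile to
\[
Q^*=\frac1N\sum_{i=1}^N\int_0^1Q_i(\vs,0)\,d\vs .
\]

A \emph{protocol} is any causal rule relating $u$ to $y$ under which the closed loop has a global solution, with locally bounded inputs, for all admissible data. The rule may be set-valued or implicit, as is usual for relay feedback. The lower bounds below also cover centralized protocols. Performance is measured by
\[
\cA_i(\eps)=\big\langle\|Q_i-Q^*\|_\infty\big\rangle_\eps,\qquad
\cS_{ij}(\eps)=\big\langle\|Q_i-Q_j\|_\infty\big\rangle_\eps,\quad i\ne j .
\]
Here the inner supremum in \eqref{ub} runs over admissible data with all $\|Q_i(\cdot,0)\|_\infty$ and $|\psi_i(0)|$ at most $\rho$, and over all closed-loop solutions on $[0,t]$.

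The proposed protocol is as follows. Agent $i$ runs a model $P_i$ of its own equation, with zero initial profile and flux $u_i$. In the time variable $\theta_it$, the difference $X_i=Q_i-P_i$ is a $\Lambda_i$-rod with $\Lambda_i=\Pi/\theta_i$. Its noisy output is available, since
\begin{equation}\label{innov}
y_i-P_i(p_i,\cdot)=X_i(p_i,\cdot)+n_i .
\end{equation}
From this signal, \eqref{obs} produces an estimate $\hat z_i$ of $z_i=X_i(1,\cdot)$. At time $t_i=T_1(p_i)/\theta_i$, formula \eqref{mhat} produces an estimate $\hat m_i^0$ of the initial mean. Neighbors exchange one scalar signal $r_i$, and
\begin{gather}
\dot r_i=-(\cL r)_i+\hat m_i^0\,\mathbf 1_{[t_i,t_i+1]}(t),\qquad r_i(0)=0,\label{prot1}\\
P_i(1,t)=r_i(t)-\hat z_i(t),\qquad u_i(t)=P_{i,\vs}(1,t).\label{prot2}
\end{gather}
Thus the model is driven by a Dirichlet condition, and its flux is applied to the plant. The first main result can now be stated.

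\begin{mythm}\label{t1}
Consider the network \eqref{plant} under Assumption~\ref{a1}, and put
\[
\cB=\frac\Pi N\sum_{j=1}^N\frac{B(p_j)}{\theta_j}.
\]
\begin{enumerate}
\item[(a)] Every protocol has $\cA_i(0)\ge\cB$ for all $i$.
\item[(b)] Under \eqref{prot1}--\eqref{prot2} the closed loop has a unique solution and the inputs are continuous. Moreover $\cS_{ij}(0)=0$, $\cA_i(0)=\cB$, and $\cA_i(\eps)=\cB+O(\lambda^{-4/5})$ as $\eps\to0$.
\item[(c)] A protocol achieving $\|Q_i(\cdot,t)-Q^*\|_\infty\to0$, for all $i$ and all admissible noise-free data, exists if and only if $p_i\in\cP$ for every $i$.
\end{enumerate}
\end{mythm}

\begin{pf}{Theorem \ref{t1}}
(a) For each $j$, choose a $\Lambda_j$-rod $Z_j$ of the form \eqref{Z} whose initial mean $m_j(0)$ is arbitrarily close to $\Lambda_jB(p_j)$. Take as data the initial profiles and fluxes of $Z_j(\vs,\theta_jt)$, without noise, and let $u$ be a closed-loop input. Since $Z_j(p_j,\cdot)=0$, the same $u$ and $y$ solve the closed loop for the opposite data.

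The two solutions differ by $2Z_j$, which tends to zero. Their targets are $Q^*=\pm\frac1N\sum_jm_j(0)$. For one of them, therefore,
\[
\limsup_{t\to\infty}\|Q_i(\cdot,t)-Q^*\|_\infty\ge\frac1N\sum_jm_j(0).
\]
This proves (a). By \eqref{Bpos}, it also proves the necessity in (c).

(b) The signal \eqref{innov} does not depend on $u$. It determines $\hat z_i$, $\hat m_i^0$, $r$, $P_i$ and $u_i$ in turn. In the time variable $\theta_it$, with the observer of agent $i$,
\[
u_i=J*\frac{d}{dt}\Big(r_i-h_0*\big(X_i(p_i,\cdot)+n_i\big)\Big)-\sum_{k\ge1}J*\dot\xi_k .
\]
Every term is continuous, and the series converges uniformly by Lemmas~\ref{l1}(i) and~\ref{l4}. Hence the solution exists and is unique, and $u_i$ is continuous.

By \eqref{prot1}, every $r_i$ converges exponentially to $\bar r=\frac1N\sum_j\hat m_j^0$, uniformly for data of size $\rho$. By \eqref{prot2},
\[
Q_i(1,t)=r_i(t)+z_i(t)-\hat z_i(t).
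\]
On bounded time intervals this is bounded uniformly over such data. Apply Lemma~\ref{l1}(ii), first from time $0$ and then from a large time $T$. Together with Lemma~\ref{l3}, this gives
\begin{equation}\label{key}
\big\langle\|Q_i-\bar r\|_\infty\big\rangle_\eps\le\langle z_i-\hat z_i\rangle_\eps,\qquad
|\bar r-Q^*|\le\frac1N\sum_j\Omega_j(\eps).
\end{equation}
By Lemma~\ref{l4}, $\langle z_i-\hat z_i\rangle_\eps$ is zero for $\eps=0$ and is $O(\lambda^{-3/2})$ as $\eps\to0$. With Lemma~\ref{l3} and part (a), this proves (b). The sufficiency in (c) follows from \eqref{Bpos}.
\end{pf}

\begin{myrem}
In the setting of \cite{source}, $p_i=1$ and $\theta_i=\theta$, so that $\cB\ge16\Pi/(\pi^4\theta)$. Measuring $Q_{i,t}(1,t)$ as well does not help, because it also vanishes on \eqref{Z}. Rescaling time in \eqref{B} shows that $B(p)\le p^4B(1)$, with equality unless $p$ is a fraction with even denominator in lowest terms. In particular, $B$ is discontinuous at each point $1/(2k)$. The invisible profile behind \eqref{Bpos} has amplitude proportional to $1/|\sin(\pi/(2p))|$, which becomes unbounded as $p$ approaches such a point.
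\end{myrem}

The diffusivity is unknown in \cite{source}. Without noise, this entails no loss here either.

\begin{mythm}\label{t2}
Let Assumption~\ref{a1} hold with $\eps=0$. There is one distributed protocol with continuous inputs, independent of the diffusivities, that achieves $\cS_{ij}(0)=0$ and $\cA_i(0)=\cB$ for every $(\theta_1,\dots,\theta_N)\in(0,\infty)^N$.
\end{mythm}

\begin{pf}{Theorem \ref{t2}}
Fix a continuous function $u^\circ$, supported in $[0,1]$ and with zero integral, which is not Lipschitz in any neighborhood of $t=\frac12$. Every agent applies $u^\circ$ on $[0,1]$. We claim that its record on this interval determines its diffusivity.

Drop the index $i$. Suppose that $(\theta,Q,\psi)$ and $(\theta',Q',\psi')$, with $\theta<\theta'$, give the same record. Extend $Q,Q'$ evenly and put
\[
V(x,t)=Q(p+\sqrt\theta\,x,t),\qquad V'(x,t)=Q'(p+\sqrt{\theta'}\,x,t).
\]
The difference $D=V'-V$ solves $D_t=D_{xx}$ for $0<t<1$ and $-(1+p)/\sqrt{\theta'}<x<x_1:=d/\sqrt{\theta'}$. Also $D(0,t)=0$.

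If $p=1$, then $D$ extends smoothly across $x=0$ by odd reflection. So
\[
D_x(0,t)=\sqrt{\theta'}(u^\circ+\psi')-\sqrt\theta(u^\circ+\psi)
\]
is smooth, and $u^\circ$ is locally Lipschitz on $(0,1)$. This is a contradiction.

If $p<1$, all even $x$-derivatives of $D$ vanish at $0$, so $D$ is odd on $|x|<x_1$. For $p>0$ the point $-x_1$ is interior, and hence $D$ extends smoothly across $x_1$. For $p=0$, $D$ is also even and so vanishes. In both cases $V$ is smooth near $x_1$, because $x_1<d/\sqrt\theta$. Thus $V'_x(x_1,t)=\sqrt{\theta'}(u^\circ+\psi')$ is smooth, again a contradiction.

At $t=1$, agent $i$ therefore knows $\theta_i$. It also knows its response $P_i^\circ$ to $u^\circ$, which tends to zero since $\int u^\circ=0$. It now applies \eqref{prot1}--\eqref{prot2} to $Q_i-P_i^\circ$, running the estimators on the stored record, with two changes. The time $t_i$ is replaced by $\max\{t_i,1\}$. The Dirichlet value $r_i-\hat z_i$ is multiplied by a Lipschitz cutoff equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The cutoff only replaces $\beta_k$ by $\beta_k+C\alpha_k$ in the use of Lemma~\ref{l1}(i), so the proof of Theorem~\ref{t1}(b) applies.
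\end{pf}

\section{Robust synchronization with noisy non-collocated sensors}\label{s4}

From now on the diffusivities are known and every $p_i$ is less than $1$. The lower bound rests on a disturbance that remains hidden in the noise for a time $\tau(\eps)$.

\begin{mylem}\label{l5}
Let $p<1$ and $\eta\in(0,1)$. For every small enough $\eps>0$ and every large enough $T$, there is a $\Lambda$-rod with $X(\cdot,0)=0$ and $w(0)=0$ such that
\[
|X(p,t)|\le\eta\eps\ \ \text{on }[0,T],\qquad z(T)\ge(1-\eta)\frac{4\Lambda}{3\sqrt\pi}\,\tau(\eps)^{3/2}.
\]
\end{mylem}

\begin{pf}{Lemma \ref{l5}} See the Appendix.\end{pf}

With $\tau_i(\eps)=(1-p_i)^2/(\pi\lambda)$, put
\begin{equation}\label{E}
E_i(\eps)=2\cdot\frac{4\Lambda_i}{3\sqrt\pi}\,\tau_i(\eps)^{3/2}
=\frac{8\,\Pi\,(1-p_i)^3}{3\pi^2\,\theta_i\,\ln^{3/2}(1/\eps)} .
\end{equation}

\begin{mythm}\label{t3}
Consider \eqref{plant} under Assumption~\ref{a1}, with known diffusivities and all $p_i<1$. The following hold as $\eps\to0$.
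\begin{enumerate}
\item[(a)] Every protocol satisfies
\[
\cS_{ij}(\eps)+\cS_{ij}(0)\ge(1-o(1))(E_i+E_j),\qquad \cA_i(\eps)+\cA_i(0)\ge(1-o(1))E_i ,
\]
where the $o(1)$ terms do not depend on the protocol.
\item[(b)] The protocol \eqref{prot1}--\eqref{prot2}, which does not use $\eps$, has
\[
\cS_{ij}(0)=0,\qquad\cS_{ij}(\eps)=(1+o(1))(E_i+E_j).
\]
If all sensors lie in $\cP$, it also has $\cA_i(0)=0$ and $\cA_i(\eps)=(1+o(1))E_i$.
\item[(c)] If protocols may be tuned to $\eps$ and need not be exact without noise, the infimum of $\cS_{ij}(\eps)$ is $(\frac12+o(1))(E_i+E_j)$. If all sensors lie in $\cP$, the infimum of $\cA_i(\eps)$ is $(\frac12+o(1))E_i$.
\end{enumerate}
\end{mythm}

\begin{pf}{Theorem \ref{t3}}
(a) Fix $\eta\le\frac12$. Let $X_i,X_j$, with fluxes $w_i,w_j$, be given by Lemma~\ref{l5} and written in real time, with a common large final time $T$. Consider the two data sets
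\begin{align*}
\text{I:}\quad&\psi_i=w_i,\quad\psi_j=-w_j;\\
\text{II:}\quad&\psi_i=-w_i,\quad\psi_j=w_j,\quad n_i=2X_i(p_i,\cdot),\quad n_j=-2X_j(p_j,\cdot)\quad\text{on }[0,T].
\end{align*}
All other data are zero. Set I is noise-free, set II has noise at most $\eps$, and $Q^*=0$ for both.

Any input produces the same measurements on $[0,T]$ for both sets. So a closed-loop input for I is also one for II on that interval. The two values of $(Q_i-Q_j)(1,T)$ differ by
\[
2X_i(1,T)+2X_j(1,T)\ge(1-\eta)(E_i+E_j),
\]
and the two values of $Q_i(1,T)$ differ by at least $(1-\eta)E_i$. Let $T\to\infty$ and recall that $\eta$ is arbitrary.

(b) By \eqref{R}, \eqref{obsbound} and \eqref{E}, $\langle z_i-\hat z_i\rangle_\eps\le(1+o(1))E_i$. If all sensors lie in $\cP$, then $\Omega_j(\eps)=O(\lambda^{-8/5})=o(E_i)$. Now \eqref{key} gives the upper bounds, and (a) gives the lower bounds.

(c) The errors are nondecreasing in $\eps$, so (a) gives the lower bounds. For the upper bounds, replace the observer in \eqref{prot2} by a single linear filter $h_k$, and use the second estimate in \eqref{obsbound}.
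\end{pf}

\begin{myrem}
Among the positions that permit exact average consensus, the midpoint is optimal. It gives $E_i=\Pi/(3\pi^2\theta_i\lambda^{3/2})$, which is one eighth of the value at the insulated end.
\end{myrem}

Suppose finally that the agents are identical, with $\theta_i=\theta$ and $p_i=p$, and that no controller variables are exchanged. Agent $i$ has only the relative measurement
\begin{equation}\label{rel}
y_i(t)=\big(\cL Q(p,t)\big)_i+n_i(t).
\end{equation}
Let $m$ and $w=u+\psi$ be the vectors of means and fluxes. They obey $\dot m=\theta w$ and $\dot w=\dot u+\dot\psi$, so they form a network of perturbed double integrators. This suggests the twisting rule of \cite{twisting,source} in the form
\begin{equation}\label{twist}
\dot u_i\in-a\sign\hat m_i-b\sign\hat w_i,\qquad u_i(0)=0 .
\end{equation}
Whatever values the signs take, $(\cL Q)_i$ is a $\Lambda$-rod in the time variable $\theta t$, with $\Lambda=2\cL_{ii}(a+b+\Pi)/\theta$. The signals $\hat m_i$ and $\hat w_i$ are the estimates \eqref{obs} of its mean $(\cL m)_i$ and its flux $(\cL w)_i$, computed from \eqref{rel}.

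\begin{mythm}\label{t4}
Consider identical agents with known $\theta$ and with $p<1$, under Assumption~\ref{a1}. Let
\[
a>b+\Pi,\qquad b>\Pi .
\]
Then the closed loop \eqref{rel}--\eqref{twist} has global solutions, its inputs are Lipschitz, and
\[
\cS_{ij}(0)=0,\qquad\cS_{ij}(\eps)=O(\lambda^{-3/2})\quad\text{as }\eps\to0 .
\]
No protocol based on \eqref{rel} has $\cS_{ij}(\eps)=o(\lambda^{-3/2})$.
\end{mythm}

\begin{pf}{Theorem \ref{t4}}
Rescaling time, take $\theta=1$. Delaying the arguments of the signs by $1/k$ gives solutions, built step by step, with uniformly Lipschitz inputs. Along a subsequence, the inputs converge locally uniformly and the sign values converge weakly-$*$. The estimates then converge locally uniformly, so the limit solves \eqref{twist}.

Let $\delta=C/\lambda$ with $C$ large, or let $\delta>0$ be arbitrarily small if $\eps=0$. By Lemma~\ref{l4}, after a time that is uniform for data of size $\rho$,
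\[
|\hat m_i-(\cL m)_i|\le\delta^2,\qquad|\hat w_i-(\cL w)_i|\le\delta .
\]
With $I=[-1,1]^N$, the vectors $x=\cL_Cm$ and $v=\cL_Cw$ then satisfy
\begin{equation}\label{incl}
\dot x=v,\qquad\dot v\in\cL_C\big(-a\Sign(\cL x+\delta^2I)-b\Sign(\cL v+\delta I)+\Pi I\big).
\end{equation}

Consider \eqref{incl} first with $\delta=0$. The function $V=a\|\cL x\|_1+\frac12v^T\cL v$ is positive definite on $1_N^\perp\times1_N^\perp$. Note that $(\cL v)_i=0$ almost everywhere on the set where $(\cL x)_i=0$. Hence, almost everywhere,
\[
\dot V\le-(b-\Pi)\|\cL v\|_1,\qquad
\frac{d}{dt}\,x^T\cL v\le v^T\cL v-(a-b-\Pi)\|\cL x\|_1 .
\]
Also $|x^T\cL v|\le CV^{3/2}$ and $V^{1/2}\|\cL v\|_1\ge c\,v^T\cL v$. For small $\kappa>0$, the function $W=V^{3/2}+\kappa x^T\cL v$ is therefore comparable to $V^{3/2}$ and satisfies $\dot W\le-cW^{2/3}$. So every solution with $V(0)\le1$ is zero at a fixed time $T_*$.

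We next use the homogeneity argument of \cite{levant05}. The set of accelerations in \eqref{incl} is bounded and convex, and has a closed graph in $(x,v,\delta)$. By compactness of solution sets, there is $\delta_0>0$ such that $\delta\le\delta_0$ and $V(0)\le1$ imply $V(T_*)\le\frac14$ and $V\le C$ on $[0,T_*]$.

The pair $(\varrho^{-2}x(\varrho t),\varrho^{-1}v(\varrho t))$ solves \eqref{incl} with $\delta/\varrho$ in place of $\delta$. Thus, for $\varrho\ge\delta/\delta_0$, the bound $V\le\varrho^2$ improves to $V\le\varrho^2/4$ after time $\varrho T_*$, with $V\le C\varrho^2$ in between. Iteration gives $\|x\|_\infty\le C\delta^2$ and $\|v\|_\infty\le C\delta$ after a uniform time $T$.

The rod $Q_i-Q_j$ has mean $\mu=x_i-x_j$. Its boundary value is $\mu+K*\dot\mu$, up to an exponentially decaying term. The contribution of $[0,T]$ to the convolution also decays exponentially. The remainder is at most $C\delta^{3/2}$, by Lemma~\ref{l1}(i) applied to $\mu(T+\cdot)-\mu(T)$. Lemma~\ref{l1}(ii) now gives $\cS_{ij}(\eps)\le C\delta^{3/2}$, which proves both upper bounds.

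For the last assertion, repeat the proof of Theorem~\ref{t3}(a) with $\eta\le1/(4N)$. The two sets of disturbances then change each entry of $\cL Q(p,\cdot)$ by at most $\eps$, which the noise can cancel.
\end{pf}

\section{Conclusion}\label{s5}

For heat processes with Lipschitz boundary disturbances and one point sensor each, exact average consensus is possible precisely when every sensor lies in $\{0,\frac12,\frac14,\frac16,\dots\}$. For all other placements, the least worst-case error is given by the extremal problem \eqref{B}. With known diffusivities and non-collocated sensors, the optimal effect of small noise on synchronization is given by \eqref{E}, and it is attained without knowledge of the noise level.

Unknown diffusivities have been treated only without noise, and the optimal accuracy when both uncertainties are present remains open. So do the sharp constant for relative measurements and a closed form for $B(1)$.

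\appendix

Both proofs use the same outer (minimum-phase) function. For $\ell\ge16$ and $\re s>0$, put
\[
\Phi(s)=\frac{2s}\pi\int_1^\infty\frac{\sqrt v-1}{s^2+v^2}\,dv,\qquad
\Theta_\ell(s)=\exp\Big(-\ell\,\Phi\Big(\frac{d^2s}{2\ell^2}\Big)\Big).
\]
The function $\Phi$ extends continuously to the imaginary axis, and $\re\Phi$ is the Poisson integral of $(\sqrt{|v|}-1)_+$. The Poisson integral of $\sqrt{|v|}$ is $\re\sqrt{2s}$. Comparing boundary values gives
\begin{equation}\label{out1}
e^{-d\re\sqrt s}\le|\Theta_\ell(s)|\le\min\{1,e^{\ell-d\re\sqrt s}\},\qquad\re s\ge0,
\end{equation}
with equality on the right when $\re s=0$. Moreover, $\Phi$ is odd and analytic in the unit disc, with $\Phi'(0)=2/\pi$. Hence
\begin{equation}\label{out2}
\ln\Theta_\ell(s)=-\tau_\ell^\circ s+O(|s|^3\ell^{-5})\quad\text{for }|s|\le\ell^2,\qquad\tau_\ell^\circ=\frac{d^2}{\pi\ell}.
\end{equation}

\begin{center}\textbf{Proof of Lemma \ref{l4}}\end{center}

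The number $d$ is tied to the plant only through the upper bound for $1/G_p$ in \eqref{cosh}. So the choice $d=1$ is permitted when $p=1$. All constants $C$ below are independent of $\ell$ and $k$.

\emph{Step 1: a filter close to a delay.} Define
\[
F(s)=\frac{\Theta_\ell(s+2\ell)}{\Theta_\ell(2\ell)\,(1+s/\ell^2)^4},\qquad
\tau=-F'(0)=\frac4{\ell^2}+\frac{d^2}{2\ell}\Phi'\Big(\frac{d^2}\ell\Big).
\]
Since $\Phi'>0$ on $[0,1)$, we have $c/\ell\le\tau\le C/\ell$. Also $\tau=\tau_\ell^\circ+O(\ell^{-2})$ and $\Theta_\ell(2\ell)\ge c$. As $\re\sqrt{s+2\ell}\ge\re\sqrt s$, estimate \eqref{out1} gives
\begin{equation}\label{Fb}
|F(s)|\le C|1+s/\ell^2|^{-4}\min\{1,e^{\ell-d\re\sqrt s}\},\qquad\re s\ge-\ell .
\end{equation}

Let $f$ be the causal kernel of $F$, and let $\sigma(t)=\int_0^tf-\mathbf 1_{[\tau,\infty)}(t)$. The transform $\tilde\sigma(s)=(F(s)-e^{-\tau s})/s$ is analytic in $\re s>-2\ell$ and vanishes at $0$.

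On the line $\re s=-\ell$ we have $|s+2\ell|=|s|\ge\ell$. For $|s|\le\ell^{5/3}$ on this line, \eqref{out2} yields
\[
\ln F(s)+\tau s=O(|s|^3\ell^{-5}+|s|\ell^{-2})=O(|s|\ell^{-5/3}).
\]
With \eqref{Fb}, this gives $|\tilde\sigma(s)|\le C\min\{\ell^{-5/3},|s|^{-1}\}$ on the whole line. By the Paley--Wiener and Plancherel theorems, $\|e^{\ell t}\sigma\|_2\le C\ell^{-5/6}$ and $\|e^{\ell t}f\|_2\le C\ell$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{sig}
\int_0^\infty(1+\ell t)|\sigma|\,dt\le C\ell^{-4/3},\qquad\|f\|_1\le C\ell^{1/2}.
\end{equation}
Finally, $\int_0^\infty\sigma=\tilde\sigma(0)=0$.

\emph{Step 2: a linear estimator.} Put $R_\tau=R(\cdot+\tau)$ and
\[
H(s)=s\tilde R_\tau(s)\,F(s)/G_p(s).
\]
For $x=w,m,z$, the factor $s\tilde R_\tau(s)$ equals, respectively,
\[
1,\qquad\tau+\frac1s,\qquad R(\tau)+\frac1s+2\sum_{k\ge1}\frac{e^{-k^2\pi^2\tau}}{s+k^2\pi^2}.
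\]
By \eqref{cosh} and \eqref{Fb}, $H$ is analytic in $\re s\ge-1$, and there
\[
|H(s)|\le Ce^\ell(1+|s|)\,|1+s/\ell^2|^{-4}.
\]
So its kernel $h$ is causal and of class $C^1$, with $|h(t)|\le C\ell^6e^{\ell}e^{-t}$.

Note that $H(0)=0$ for $x=w$, and $H(0)=1$ otherwise. The free motion of the rod tends to the constant $m(0)$, so its contribution to $x-h*y$ tends to zero. The forced part of $x$ is $w(0)R+R*\dot w$. Therefore
\begin{equation}\label{lin}
x-h*y=w(0)e+e*\dot w-h*n+o(1),\qquad e=R-R_\tau*f ,
\end{equation}
where $o(1)$ tends to zero as $t\to\infty$, uniformly for data of size $\rho$.

Let $\sigma_1(t)=\int_0^t\sigma=-\int_t^\infty\sigma$, so that $\|\sigma_1\|_1\le\int t|\sigma|\,dt$. Two integrations by parts give
\[
e=R\,\mathbf 1_{[0,\tau)}-R(\tau)\sigma-\dot R(\tau)\sigma_1-\ddot R_\tau*\sigma_1 .
\]
The function $R$ is nonnegative, nondecreasing and concave. Hence $\|\ddot R_\tau\|_1\le\dot R(\tau)\le R(\tau)/\tau$. It follows that $e(t)\to0$ as $t\to\infty$ and, by \eqref{sig},
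\begin{equation}\label{eb}
\big\|e-R\,\mathbf 1_{[0,\tau_\ell^\circ]}\big\|_1\le CR(1/\ell)\,\ell^{-4/3}.
\end{equation}

Write $\dot R=\gamma+q$, where $(\gamma,q)$ is $(0,0)$, $(1,0)$ or $(1,K)$. Then
\[
\frac d{dt}(R_\tau*f)-\gamma=R(\tau)f+q(\cdot+\tau)*f+\gamma\big(\sigma-\mathbf 1_{[0,\tau)}\big).
\]
Since $K$ is integrable, \eqref{sig} gives
\begin{equation}\label{edot}
\Big\|\frac d{dt}(R_\tau*f)-\gamma\Big\|_1\le C\ell^{1/2}.
\end{equation}

\emph{Step 3: the relays.} Let $h_k,e_k$ correspond to $\ell_k=(k+2)^4$, $k\ge0$. For $k\ge1$ put
\[
g_k=e_{k-1}-e_k,\qquad\alpha_k=\Lambda\|g_k\|_1,\qquad\beta_k=\Lambda\|\dot g_k\|_1+1 .
\]
By \eqref{edot}, $\beta_k\le C\ell_k^{1/2}$. The numbers $\tau^\circ_{\ell_k}$ decrease to zero, and $\sum_{k\ge j}\ell_k^{-4/3}\le C\ell_j^{-13/12}$. Summing \eqref{eb} therefore shows that
\begin{equation}\label{tail}
\max\Big\{\Lambda\|e_j\|_1,\ \sum_{k>j}\alpha_k\Big\}
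\le\Lambda\int_0^{\tau^\circ_{\ell_j}}\!R+C\Lambda R(1/\ell_j)\,\ell_j^{-13/12}
=(1+o(1))\Lambda\int_0^{\tau^\circ_{\ell_j}}\!R
\end{equation}
as $j\to\infty$. For $x=z$ we have $\alpha_k\le C\ell_k^{-3/2}$. Thus $\sqrt{\alpha_k\beta_k}\le C(k+2)^{-2}$, which is summable.

Since $g_k(0)=0$, the signal $\xi_k^\circ=g_k*\dot w$ is $(\beta_k-1)$-Lipschitz. It is also bounded by $\alpha_k$. Take any $\delta>\eps(\|h_k\|_1+\|h_{k-1}\|_1)$. By \eqref{lin}, after a uniform time the saturated input of the $k$th relay lies within $\delta$ of $\xi_k^\circ$. From then on, $|\xi_k-\xi_k^\circ|$ decreases at rate at least $1$ whenever it exceeds $\delta$. It never exceeds $2\alpha_k$, so
\[
\langle\xi_k-\xi_k^\circ\rangle_\eps\le\eps(\|h_k\|_1+\|h_{k-1}\|_1).
\]
Now use \eqref{lin} for $h_0$, together with the identity $e_0*\dot w=e_j*\dot w+\sum_{k=1}^j\xi_k^\circ$. For every $j$,
\begin{equation}\label{final}
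\langle x-\hat x\rangle_\eps\le\Lambda\|e_j\|_1+\sum_{k>j}\alpha_k+2\eps\sum_{k=0}^j\|h_k\|_1 .
\end{equation}

For $\eps=0$, let $j\to\infty$. For small $\eps>0$, take the largest $j$ with $\ell_j\le\lambda-\sqrt\lambda$. Then $\tau^\circ_{\ell_j}/\tau(\eps)\to1$, and the last term in \eqref{final} is $O(\lambda^7e^{-\sqrt\lambda})$. So \eqref{tail} proves the first estimate in \eqref{obsbound}. The second follows from
\[
\langle x-h_j*y\rangle_\eps\le\Lambda\|e_j\|_1+\eps\|h_j\|_1
\]
with the same $j$.\hfill$\square$

\begin{center}\textbf{Proof of Lemma \ref{l5}}\end{center}

Choose a real $\mu\in C_c^\infty(0,\infty)$ with $\sup|\ddot\mu|<\Lambda$ and
\[
I_\mu:=\frac2{\sqrt\pi}\int_0^1\sqrt{1-t}\;\ddot\mu(t)\,dt>(1-\eta)\frac{4\Lambda}{3\sqrt\pi}.
\]
To obtain it, integrate twice a bump in $(0,1)$ that is slightly below $\Lambda$ on most of that interval. Then cut off the resulting affine tail sufficiently slowly.

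Put $\Theta=\Theta_\lambda$ and $\tau=\tau(\eps)=\tau_\lambda^\circ$. On $s=i\omega$, define
\[
\tilde m(s)=\tau^3\,\tilde\mu(\tau s)\,\overline{\Theta(s)} .
\]
Let $\ddot m$, $y$ and $z$ denote the inverse Fourier transforms of $s^2\tilde m$, $sG_p\tilde m$ and $sG_1\tilde m$. All three are real.

By \eqref{out2}, $\overline{\Theta(iv/\tau)}\to e^{iv}$ for each $v\in\rea$ as $\eps\to0$. Also $|\Theta|\le1$ and $|sG_1(s)|\le C(1+|s|)^{1/2}$. Substitute $v=\tau\omega$ and use dominated convergence. This shows that $\ddot m(\tau t)\to\ddot\mu(t+1)$ uniformly in $t$, and that
\[
\tau^{-3/2}z(0)\longrightarrow\frac1{2\pi}\int_\rea\sqrt{iv}\;e^{iv}\,\tilde\mu(iv)\,dv=I_\mu .
\]
The last equality holds because both sides are the half-derivative of $\mu$ at $t=1$.

To estimate $y$, write
\[
\overline\Theta=\frac1\Theta-\frac{1-|\Theta|^2}{\Theta}.
\]
In $\re s\ge0$ we have $|sG_p(s)|\le C(1+|s|)^{1/2}e^{-d\re\sqrt s}$. By the left inequality in \eqref{out1}, the function $sG_p(s)\tilde\mu(\tau s)/\Theta(s)$ is analytic and rapidly decreasing in that half-plane. So the first term contributes nothing to $y(t)$ for $t\le0$.

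The second term is nonzero only where $|\Theta(i\omega)|<1$. At those frequencies $|\Theta|=\eps^{-1}e^{-d\re\sqrt s}$. Hence
\[
|y(t)|\le C\eps\tau^3\int_\rea(1+|\omega|)^{1/2}|\tilde\mu(i\tau\omega)|\,d\omega\le C\eps\tau^{3/2},\qquad t\le0 .
\]

For small $\eps$ we thus have the strict inequalities
\[
\sup|\ddot m|<\Lambda,\qquad\sup_{t\le0}|y|<\eta\eps,\qquad z(0)>(1-\eta)\frac{4\Lambda}{3\sqrt\pi}\tau^{3/2}.
\]
Their left-hand sides are continuous in the norm $\int(1+\omega^2)|\tilde m(i\omega)|\,d\omega$. Transforms of functions in $C_c^\infty(\rea)$ are dense in this norm. Taking real parts, we obtain a real $m\in C_c^\infty(\rea)$ for which the three inequalities still hold.

For any $T$ such that $m$ vanishes on $(-\infty,-T]$, start a rod from rest with flux $w(t)=\dot m(t-T)$. Its sensor value is $y(t-T)$ and its boundary value is $z(t-T)$, so it has the required properties.\hfill$\square$

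\end{document}
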